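# Characterizing Bandits with Mediator Feedback via Hereditary Augmentation Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit problem with mediator feedback, each of $N$ policies is a known distribution over outcomes, and playing a policy reveals one outcome and its loss. The regret over $T$ rounds is known to be $O(\sqrt{\mathcal CT\log N}+\log N)$, where $\mathcal C$ is the $\chi^2$-capacity of the policy set. It has been open whether $\mathcal C$ is the right complexity for every policy set. We show that it is not, and we identify a quantity that is. Viewing policies as data augmentations induces an RKHS, and the capacity measures the trace of its kernel. Regret instead depends on the largest diagonal entry, through a *hereditary augmentation complexity* $\kappa_T$. For every policy set and every horizon, the minimax regret is at least $\kappa_T/96$. It is $O(\kappa_T\sqrt{\log N})$ for stochastic losses and $O((1+\kappa_T)\log N)$ for adversarial losses. We also construct a policy set with capacity of order at least $\sqrt N$ and adversarial regret $\Theta(\sqrt T\log N)$. Thus the capacity can be polynomially too large, and the factor $\log N$ in our bound is necessary.

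## 1 Introduction

Many decisions affect the loss only through an observed intermediate variable. A control policy generates a trajectory, an expert recommends a random action, and an intervention changes the parents of a reward node. This structure is called *mediator feedback* (Papini et al., 2019; Metelli et al., 2021). When policies overlap, one observation informs the learner about many of them, so the regret should depend on an effective number of policies.

Eldowa et al. (2024) proposed the $\chi^2$-capacity $\mathcal C$ as this number, and proved that EXP4 has regret $O(\sqrt{\mathcal CT\log N}+\log N)$. They gave nearly matching lower bounds for selected families, and left open whether such a bound holds for every policy set. The obstacle in a general set is that some policies can reveal much more than others, so the usual symmetry arguments fail.

Our approach comes from self-supervised learning. Zhai et al. (2024) observed that an augmentation alone induces an RKHS, which contains every function obtained by averaging over augmentations. Its kernel has $\chi^2$-divergences on the diagonal. The supremum of the diagonal, their *augmentation complexity*, controls all functions in the space at once. Here the policies play the role of data points and the outcomes that of augmentations. The two stages of learning then have kernel descriptions:

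- **Exploration.** The learner chooses a mixture of the policies it still considers plausible. The augmentation complexity of this mixture determines how well it can evaluate all of them.
- **Elimination.** The losses determine which policies remain plausible, so the learner must be prepared for the worst subset.

This suggests minimizing the augmentation complexity over mixtures and then maximizing over subsets. Our first result, Theorem 1, shows that this quantity determines the minimax regret of an arbitrary policy set, at every horizon, up to logarithms in $N$.

Our second result, Theorem 2, answers the question of Eldowa et al. in the negative. On a *staircase* policy set, $\sqrt{\mathcal CT}$ exceeds the minimax regret by a factor $\Omega(N^{1/4}/\log N)$ at every horizon. Asymptotically in $T$, the exponent $1/4$ is the largest possible (Proposition 3). Section 5 gives consequences for contextual bandits and directed feedback graphs.

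## 2 Problem Setup, and the RKHS Induced by a Policy Set

Let $\mathcal X$ be a finite set of outcomes, and let $\Theta=\{\theta_1,\dots,\theta_N\}$ consist of $N\ge2$ distinct, known distributions on it. Write $\langle p,g\rangle=\sum_xp(x)g(x)$. Let $\Delta(S)$ be the set of distributions on $S\subseteq[N]$, and let $q_\tau=\sum_j\tau_j\theta_j$.

> **Problem.** Losses $\ell_1,\dots,\ell_T\in[0,1]^{\mathcal X}$ are chosen in advance. In round $t$ the learner picks a policy $p_t=\theta_{I_t}$, and observes $X_t\sim p_t$ and $\ell_t(X_t)$. Its regret is $\max_j\mathbb E\sum_t\langle p_t-\theta_j,\ell_t\rangle$. Determine the minimax regret $R_T(\Theta)$ over all loss sequences, and the minimax regret $R^{\rm sto}_T(\Theta)$ over i.i.d. losses.

Averaging over random losses cannot exceed the worst case, so $R_T^{\rm sto}\le R_T$.

### 2.1 The Induced Kernel: Diagonal and Trace

Fix $\tau$ and write $q=q_\tau$. Following Zhai et al. (2024), define a kernel on the policies in the support of $\tau$ and a dual kernel on the outcomes:

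$$K(i,j)=\sum_x\frac{\theta_i(x)\theta_j(x)}{q(x)},\qquad K'(x,y)=\sum_j\tau_j\frac{\theta_j(x)\theta_j(y)}{q(x)q(y)} .$$

The RKHS of $K$ consists of the functions $j\mapsto\langle\theta_j,g\rangle$, so it contains the vector of expected losses. Its diagonal is $K(j,j)=1+\chi^2(\theta_j\|q)$, and

$$|\langle\theta_j-q,g\rangle|\le\sqrt{\chi^2(\theta_j\|q)}\;\|g\|_{L^2(q)},\tag{1}$$

with equality for $g\propto\theta_j/q-1$. The two kernels have equal traces: $\sum_j\tau_jK(j,j)=\sum_xq(x)K'(x,x)$. The capacity is the largest trace minus one:

$$\mathcal C(\Theta)=\sup_\tau\sum_j\tau_j\,\chi^2(\theta_j\|q_\tau).$$

### 2.2 A Norm for Finite Horizons

A change in the losses of size $T^{-1/2}$ in $L^2(q)$ is hard to detect from $T$ draws of $q$. By (1), it can be worth $\sqrt{T\chi^2(\theta_j\|q)}$ to policy $j$. Since losses are bounded, this value must be truncated.

For $v\in\mathbb R^{\mathcal X}$, a nonnegative vector $q$ and $b>0$, define (with $0/0=0$)

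$$H_q(v,b)=T\sum_x\frac{v(x)^2}{b\,q(x)+|v(x)|},\qquad \|v\|_q=\inf\{b>0:H_q(v,b)\le b\}.$$

These have the following properties (proof in Appendix B):

1. $H_q(v,b)$ is continuous, and jointly convex in $(q,v)$. The map $\|\cdot\|_q$ is a norm, and $\|v\|_q\le b$ if and only if $H_q(v,b)\le b$.
2. $H_q(v,b)$ is nonincreasing in $q$ and in $b$, while $bH_q(v,b)$ is nondecreasing in $b$. Also $H_{q/s}(v,b)=H_q(v,b/s)$.
3. For distributions $\theta$ and $q$, the ratio $\|\theta-q\|_q/\sqrt T$ increases to $\sqrt{\chi^2(\theta\|q)}$ as $T\to\infty$.

## 3 Regret Guarantees for an Arbitrary Policy Set

> **Definition 1.** The **hereditary augmentation complexity** and its horizon-$T$ version are
> $$\kappa(\Theta)=\max_{\emptyset\ne S\subseteq[N]}\ \min_{\tau\in\Delta(S)}\ \max_{j\in S}\sqrt{\chi^2(\theta_j\|q_\tau)},$$
> $$\kappa_T(\Theta)=\max_{\emptyset\ne S\subseteq[N]}\ \min_{\tau\in\Delta(S)}\ \max_{j\in S}\|\theta_j-q_\tau\|_{q_\tau}.$$

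We call a minimizer $\tau$ in the second formula a *design* for $S$. Designs exist, and $\kappa_T/\sqrt T$ increases to $\kappa$ (Appendix B).

> **Theorem 1.** There is a universal constant $c_0$ such that, for every $\Theta$ and every $T\ge1$,
> $$\frac{\kappa_T}{96}\le R_T^{\rm sto}\le c_0\,\kappa_T\sqrt{\log N},$$
> $$\frac{\kappa_T}{96}\le R_T\le18\max\{1,\kappa_T\}\max\{2,\log N\}.$$

*Remark.* The theorem needs no symmetry, no bound on likelihood ratios and no minimum horizon. The gaps between the bounds do not grow with $T$ or $|\mathcal X|$. Each of the four inequalities is attained up to a constant, by Examples 1 and 2 and Theorem 2.

**Proof sketch of Theorem 1.** The lower bound first turns the absence of a good design into a hard prior.

**Lemma 1 (Hard prior).** *If $0<b<\kappa_T$, there is $\tau$ such that $H_{q_\tau}(\theta_j-q_\tau,b)>b$ whenever $\tau_j>0$.*

For each such $j$, we perturb the losses by a truncated extremizer $g_j$ of (1). The learner might detect $g_j$ using policies far more informative than $q_\tau$. We therefore add to the losses a common *toll* proportional to $\sum_j\tau_jg_j^2$, which is a normalized and truncated form of the dual diagonal $K'(x,x)-1$. Every policy then pays in proportion to the information it gathers. By the equality of traces, the comparator pays on average only a fraction of its advantage.

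The adversarial upper bound needs control of the diagonal under an arbitrary mixture, since the algorithm's weights are dictated by the data.

**Lemma 2 (Peeling).** *Let $\tau$ have full support and $q=q_\tau$. There are numbers $s_j\in[\tau_j,1]$ such that $\tau\{j:s_j\le s\}\le s$ for all $s\ge0$, and*

$$H_q(\theta_j-q,\,b/s_j)\le b\qquad\text{for all }j\text{ and all }b\ge3\kappa_T .$$

This is a weak-$L^1$ bound on the diagonal. It does not bound the trace, which is the $L^1$ norm. It does bound the trace after policy $j$ is discounted by $\tau_j^\alpha$, and Tsallis entropy provides this discount. With $\alpha=1/\max\{2,\log N\}$ and $b=3\max\{1,\kappa_T\}$, the algorithm draws $I_t\sim\tau_t$, where

$$\tau_t=\arg\min_{\tau\in\Delta([N])}\Big\{\sum_{s<t}\langle\tau,\hat\ell_s\rangle-\frac{b}{\alpha(1-\alpha)}\sum_j\tau_j^{1-\alpha}\Big\},\qquad \hat\ell_t(j)=\Big(\frac{\theta_j(X_t)}{q_{\tau_t}(X_t)}-1\Big)\ell_t(X_t).\tag{2}$$

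The stochastic upper bound uses phased elimination with a design for the surviving set. Full proofs are in Appendix C.

## 4 Analyses for the Staircase Policy Set

We first bound how far the capacity can be from $\kappa^2$.

**Proposition 3.** *For every $\Theta$, $\ \kappa^2\le\mathcal C\le(2\sqrt N+6)\,\kappa^2$.*

The right-hand side can be attained up to a constant. Let $n\ge2$ and $N=n^2$. Index the policies by $[n]^2$, and let $\mathcal X=\{0\}\cup[n]^2$. The *level* of $x=(l,i)$ is ${\rm lev}(x)=l$. The **staircase** is

$$\theta_j(x)=\frac{\mathbf 1\{{\rm lev}(x)\le{\rm lev}(j)\}}{4n^2}+\frac{\mathbf 1\{x=j\}}{4n}\qquad(x\in[n]^2).$$

The remaining mass, which is at least $1/2$, is placed on the outcome $0$.

> **Theorem 2.** The staircase has $\mathcal C\ge\sqrt N/8$ and $\kappa\le3/2$. Hence, for all $T$,
> $$R_T\le27\sqrt T\max\{2,\log N\},\qquad R_T^{\rm sto}\le\tfrac32c_0\sqrt{T\log N}.$$
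> Moreover, there are universal constants $c_1>0$ and $n_0$ such that $R_T\ge c_1\sqrt T\log N$ whenever $n\ge n_0$ and $T\ge N^2$.

*Remark.* No lower bound of the form $\sqrt{\mathcal CT}/{\rm polylog}(N,|\mathcal X|)$ can hold for all policy sets, even as $T\to\infty$. Conversely, Theorem 1 and Proposition 3 give $\limsup_T\sqrt{\mathcal CT}/R_T=O(N^{1/4})$ for every $\Theta$. The staircase also separates adversarial from stochastic regret by a factor $\Omega(\sqrt{\log N})$.

**Proof sketch of Theorem 2.** In any subset, a policy of the highest level explores all the others, so $\kappa$ is bounded. A prior that decays rapidly with the level hardly ever plays that policy, and each level then adds a constant to the trace.

For the lower bound, a front moves down the levels over time. A hidden policy at distance $d$ below the front has an advantage proportional to $1/d$, and outcomes at that distance carry a toll proportional to $1/d^2$. Each of $\Theta(\log N)$ dyadic ranges of $d$ is worth order $\sqrt T$ to the hidden policy. The learner can afford only a small constant amount of information per range, which in total is too little to identify it. The full proof is in Appendix D.

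## 5 Evaluating and Applying the Complexity

**Example 1.** If the policies are point masses, then $\kappa^2=N-1$. This is the $N$-armed bandit, whose regret is $O(\sqrt{NT})$ (Audibert & Bubeck, 2009). So the lower bounds of Theorem 1 are attained for large $T$.

**Example 2.** Let $\Theta$ consist of the uniform distributions on the graphs of all maps $[m]\to\{0,1\}$. Then $\kappa^2\le\mathcal C\le\sum_x\max_j\theta_j(x)-1=1$. The problem consists of $m$ parallel two-armed bandits, whose stochastic regret has the standard order $\sqrt{mT}\asymp\sqrt{T\log N}$ for $T\ge m$. So the stochastic upper bound is attained.

### 5.1 Contextual Bandits

Suppose contexts are drawn i.i.d. from a known distribution $\rho$, and let $\pi_1,\dots,\pi_N$ be deterministic maps from contexts to actions. Put $\theta_j(c,a)=\rho(c)\mathbf 1\{\pi_j(c)=a\}$. A contextual learner sees the context before acting and may choose any action, so it is stronger than the learner of Section 2.

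**Corollary 4.** *If $\kappa_T>10\sqrt T$, then Theorem 1 also holds for contextual learners.*

Thus, above the $\sqrt T$ scale, $\kappa_T$ describes agnostic contextual bandits separately for each context distribution and each deterministic policy class.

### 5.2 Directed Feedback Graphs

For undirected feedback graphs with self-loops and independence number $a$, the regret is $O(\sqrt{aT(1+\log(N/a))})$ (Eldowa et al., 2023). The bounds for directed graphs carry additional logarithms (Alon et al., 2015; Zimmert & Lattimore, 2019). The staircase shows that the undirected rate is not attainable for them.

**Corollary 5.** *Let $N=n^2$ with $n\ge n_0$, and let $T\ge N^2$. Suppose that playing arm $i$ reveals the losses of arms $1,\dots,i$, so the feedback graph has independence number one. Then the minimax regret is at least $c_1\sqrt T\log N$.*

## 6 Conclusion

The minimax regret under mediator feedback is determined, up to logarithms in $N$, by the diagonal of the kernel that the policies induce. The largest trace of that kernel can overstate the difficulty polynomially.

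Two earlier results are closest to ours. Eldowa et al. (2024) proved the capacity bound and lower bounds for particular families. Lattimore et al. (2016) used the inner min-max of Definition 1, for the full set, to bound *simple* regret in causal bandits from above. Appendix A discusses further work.

**Limitations and open problems.** The gaps in $\log N$ cannot be closed using $\kappa_T$ alone, so exponentially large policy classes need a finer quantity. Algorithm (2) needs only an upper bound on $\kappa_T$, but we do not give an efficient way to compute a tight one. Theorem 2 shows that the capacity *bound* is loose, and makes no claim about the best tuning of EXP4. Finally, our guarantees hold in expectation, for policies that do not change over time.

## Appendix A: Related Work

**Effective size of a policy set.** Mediator feedback is the fixed-advice case of bandits with expert advice (Auer et al., 2002), with the learner required to follow an expert. McMahan & Streeter (2009) replaced $|\mathcal X|$ in the EXP4 bound by $\sum_x\max_j\theta_j(x)$, and the capacity refines this quantity. Metelli et al. (2021) work with pairwise Rényi divergences, and Poiani et al. (2023) study pure exploration. The stochastic problem is also a causal bandit with an observed separator whose marginals are known (Bilodeau et al., 2022).

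**Algorithms.** Tsallis regularization is due to Audibert & Bubeck (2009) and Abernethy et al. (2015). Zimmert & Lattimore (2019) used an exponent near $1-1/\log N$ to remove logarithms in $T$ for feedback graphs. Our stochastic algorithm combines policy elimination (Dudík et al., 2011) with truncated importance sampling (Lattimore et al., 2016). The new ingredient in the upper bounds is Lemma 2.

**Lower bounds.** Making informative actions costly is a familiar device for feedback graphs (Alon et al., 2015). The trade-off between regret and information is formalized in general by Foster et al. (2021). The dual kernel supplies an explicit cost that works for every policy set. The prior that inflates the staircase's capacity is analogous to the geometric weights on a total order in Alon et al. (2017).

## Appendix B: Proofs for Section 2

The function $z^2/(1+|z|)$ is convex. Its perspective $v^2/(q+|v|)$ is therefore jointly convex, and it is continuous on $q\ge0$. Since $H_q(v,b)/b=H_q(v/b,1)$, the map $\|\cdot\|_q$ is the Minkowski functional of the symmetric convex body $\{v:H_q(v,1)\le1\}$. This proves property 1.

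Property 2 holds term by term. For property 3, put $b=\beta\sqrt T$. Then

$$H_q(v,b)/b=\sum_x\frac{v(x)^2}{\beta^2q(x)+\beta|v(x)|/\sqrt T},$$

which increases to $\beta^{-2}\sum_xv(x)^2/q(x)$.

By property 1, the function $\tau\mapsto\max_{j\in S}\|\theta_j-q_\tau\|_{q_\tau}$ is lower semicontinuous, so designs exist. For an increasing sequence of lower semicontinuous functions on a compact set, the minima converge to the minimum of the limit. Hence $\kappa_T/\sqrt T$ increases to $\kappa$. ∎

## Appendix C: Proofs for Section 3

### C.1 The Lower Bound

**Proof of Lemma 1.** We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929): if $F_j\subseteq\Delta(S)$, $j\in S$, are closed sets, and every $\tau$ lies in some $F_j$ with $\tau_j>0$, then the sets have a common point.

Let $S$ attain the maximum defining $\kappa_T$, and put

$$F_j=\{\tau\in\Delta(S):H_{q_\tau}(\theta_j-q_\tau,b)\le b\}.$$

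These sets are closed, and they have no common point because $b<\kappa_T$. So the covering hypothesis fails at some $\tau$, which is the claim. ∎

**Bernoulli environments.** Given $\mu_t:\mathcal X\to[-\frac14,\frac14]$, draw the $\ell_t(x)$ independently as Bernoulli variables with means $\frac12+\mu_t(x)$. The regret is then $\max_j\mathbb E\sum_t\langle p_t-\theta_j,\mu_t\rangle$.

For Bernoulli means $a,a'\in[\frac14,\frac34]$, both the KL and the $\chi^2$ divergence are at most $6(a-a')^2$. By the chain rule, the laws of the interaction satisfy

$${\rm KL}(P_\mu\|P_{\mu'})\le6\sum_t\mathbb E_\mu\langle p_t,(\mu_t-\mu'_t)^2\rangle.\tag{3}$$

**Proof that $R_T^{\rm sto}\ge\kappa_T/96$.** Fix $0<b<\kappa_T$ and take $\tau$ from Lemma 1. Write $q=q_\tau$. For $j$ in the support of $\tau$, let $v_j=\theta_j-q$ and $h_j=H_q(v_j,b)>b$. Define

$$g_j=\frac b{h_j}\cdot\frac{v_j}{bq+|v_j|},\qquad D=\sum_j\tau_jg_j^2,\qquad u=\frac{b}{96}D .$$

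Directly from the definition of $h_j$,

$$|g_j|\le1,\qquad T\langle v_j,g_j\rangle=b,\qquad T\langle q,g_j^2\rangle\le b/h_j\le1.\tag{4}$$

In particular $T\langle q,D\rangle\le1$.

Where $q=0$ we have $D=0$. Elsewhere, $(bq+|v_j|)^2\ge4bq|v_j|$ gives $bD\le\sum_j\tau_j|v_j|/(4q)\le1/2$. So the toll satisfies $0\le u\le1/192$.

Suppose a learner has regret below $b/96$ in every i.i.d. environment. Let $P_0$ be the environment $\mu_t\equiv u$. Comparing the learner with the mixture $q$ gives

$$\sum_t\mathbb E_0\langle p_t,u\rangle\le T\langle q,u\rangle+b/96,\qquad\text{so}\qquad\sum_t\mathbb E_0\langle p_t,D\rangle\le2 .$$

Also $\sum_j\tau_jT\langle\theta_j,D\rangle=T\langle q,D\rangle\le1$. Averaging over $j\sim\tau$, we find $j$ with

$$\sum_t\mathbb E_0\langle p_t,g_j^2\rangle+T\langle\theta_j,D\rangle\le3.\tag{5}$$

Let $g=g_j/12$, and let $P_\pm$ be the environments $\mu_t\equiv u\pm g$. By (3) and (5), ${\rm KL}(P_0\|P_\pm)\le1/8$. Pinsker's inequality gives ${\rm TV}(P_0,P_\pm)\le1/4$, and hence ${\rm TV}(P_+,P_-)\le1/2$.

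Define the nonnegative random variables

$$r_\pm=\sum_t\langle p_t,u\pm g\rangle-T\min_i\langle\theta_i,u\pm g\rangle .$$

Bound the minimum using $q$ in $r_+$ and using $\theta_j$ in $r_-$. Since $u\ge0$, every interaction satisfies

$$r_++r_-\ge T\langle v_j,g\rangle-T\langle q+\theta_j,u\rangle\ge\frac b{12}-\frac{4b}{96}=\frac b{24}.$$

Therefore

$$\mathbb E_+r_++\mathbb E_-r_-\ge\frac b{24}\big(1-{\rm TV}(P_+,P_-)\big)\ge\frac b{48}.$$

One of the two regrets is at least $b/96$, a contradiction. Letting $b\uparrow\kappa_T$ completes the proof. ∎

### C.2 The Adversarial Upper Bound

**Proof of Lemma 2.** Start with $\tau^{(0)}=\tau$. At step $k$, let $S_k$ be the support of $\tau^{(k-1)}$, and let $\sigma_k$ be a design for $S_k$. Let $c_k>0$ be the largest number with $c_k\sigma_k\le\tau^{(k-1)}$, and set $\tau^{(k)}=\tau^{(k-1)}-c_k\sigma_k$. The support shrinks at every step. After some number $r\le N$ of steps we obtain $\tau=\sum_{k\le r}c_k\sigma_k$, with $\sum_kc_k=1$.

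Let $k(j)$ be the last $k$ with $j\in S_k$, and put $s_j=c_1+\dots+c_{k(j)}$. The first $k$ steps remove all the mass of the policies with $k(j)\le k$. That mass is therefore at most $c_1+\dots+c_k$. This proves $\tau\{j:s_j\le s\}\le s$, and in particular $\tau_j\le s_j$.

Fix $j$ and put $\bar q=s_j^{-1}\sum_{k\le k(j)}c_kq_{\sigma_k}$. Every $i\in S_{k(j)}$ satisfies $H_{q_{\sigma_k}}(\theta_i-q_{\sigma_k},\kappa_T)\le\kappa_T$ for all $k\le k(j)$. Joint convexity gives $\|\theta_i-\bar q\|_{\bar q}\le\kappa_T$.

Pick $j_*\in S_r$. The same argument, applied to all $r$ steps, gives $\|\theta_{j_*}-q\|_q\le\kappa_T$. The vector $q/s_j$ dominates both $\bar q$ and $q$. Hence

$$\|\theta_j-q\|_{q/s_j}\le\|\theta_j-\bar q\|_{\bar q}+\|\bar q-\theta_{j_*}\|_{\bar q}+\|\theta_{j_*}-q\|_q\le3\kappa_T.$$

Properties 1 and 2 now give the claim. ∎

**The discounted trace.** We have $b\tau_j^{-\alpha}\ge bs_j^{-\alpha}$ and $bs_j^{-\alpha}\le b/s_j$. So property 2 and Lemma 2 give

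$$H_q(\theta_j-q,b\tau_j^{-\alpha})\le H_q(\theta_j-q,bs_j^{-\alpha})\le s_j^{\alpha-1}H_q(\theta_j-q,b/s_j)\le bs_j^{\alpha-1}.$$

Under $j\sim\tau$, the variable $s_j$ stochastically dominates a uniform variable on $[0,1]$. Thus

$$\sum_j\tau_jH_q(\theta_j-q,b\tau_j^{-\alpha})\le b\int_0^1s^{\alpha-1}ds=\frac b\alpha.\tag{6}$$

**Regret of algorithm (2).** Let $F$ be the regularizer in (2), and let $B_F$ be its Bregman divergence. Every $\tau_t$ has full support, because $F$ has infinite slope at the boundary.

Given the past, $\hat\ell_t(j)$ has mean $\langle\theta_j-q_{\tau_t},\ell_t\rangle$. So the regret against policy $i$ is $\mathbb E\sum_t\langle\tau_t-e_i,\hat\ell_t\rangle$, where $e_i$ is the $i$th unit vector. The standard inequality for follow-the-regularized-leader (Lattimore & Szepesvári, 2020, Theorem 28.5) states that

$$\sum_t\langle\tau_t-e_i,\hat\ell_t\rangle\le F(e_i)-F(\tau_1)+\sum_t\big[\langle\tau_t-\tau_{t+1},\hat\ell_t\rangle-B_F(\tau_{t+1},\tau_t)\big].$$

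Since $N^\alpha\le e$ and $\alpha\le1/2$,

$$F(e_i)-F(\tau_1)=\frac{b(N^\alpha-1)}{\alpha(1-\alpha)}\le\frac{4b}\alpha .$$

Coordinate $j$ contributes $\tau_{t,j}[(1-z)y-\beta\phi(z)]$ to the bracket, where

$$z=\tau_{t+1,j}/\tau_{t,j},\qquad y=\hat\ell_t(j)\ge-1,\qquad\beta=b\tau_{t,j}^{-\alpha}\ge3,$$

and $\phi$ is determined by $\phi(1)=\phi'(1)=0$ and $\phi''(z)=z^{-1-\alpha}$. We claim that

$$\sup_{z\ge0}\,[(1-z)y-\beta\phi(z)]\le\frac{2y^2}{\beta+|y|}.\tag{7}$$

- If $y\ge0$, the maximizer lies in $[0,1]$, where $\phi(z)\ge(1-z)^2/2$. The supremum is at most $\min\{y,y^2/(2\beta)\}$, which implies (7).
- If $-1\le y<0$, note that $\phi''\ge1/3$ on $[1,2]$. Hence $\beta\phi'(2)\ge1\ge|y|$, and the maximizer lies in $[1,2]$. The supremum is at most $3y^2/(2\beta)\le2y^2/(\beta+1)$, which implies (7).

The right side of (7) increases with $|y|$, and $|y|\le|\theta_j(X_t)/q_{\tau_t}(X_t)-1|$. Average over $X_t\sim q_{\tau_t}$ and apply (6). The conditional mean of the bracket is at most

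$$\frac2T\sum_j\tau_{t,j}H_{q_{\tau_t}}(\theta_j-q_{\tau_t},b\tau_{t,j}^{-\alpha})\le\frac{2b}{\alpha T}.$$

The total regret is therefore at most $6b/\alpha$, which is the bound in Theorem 1. ∎

### C.3 The Stochastic Upper Bound

Let $\bar\ell=\mathbb E\ell_1$. The *gap* of policy $j$ is $\langle\theta_j,\bar\ell\rangle-\min_i\langle\theta_i,\bar\ell\rangle$.

Phase $k=0,1,\dots$ lasts $n_k=2^k$ rounds, unless the horizon ends first. Every phase that starts has $n_k\le T$. Put

$$L_k=\log\frac{2NT}{n_k}\ge1,\qquad\beta_k=\kappa_T\sqrt{\frac{n_k}{TL_k}}\le\kappa_T,\qquad\varepsilon_k=\frac{\kappa_T^2}{T\beta_k}=\frac{\beta_kL_k}{n_k}.$$

In phase $k$, draw policies from a design for the surviving set. Let $q$ be its mixture and $v_j=\theta_j-q$. Estimate $\langle v_j,\bar\ell\rangle$ by the average over the phase of

$$\xi_j=\ell_t(X_t)\frac{\beta_kv_j(X_t)}{\beta_kq(X_t)+|v_j(X_t)|}.$$

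Then discard every policy whose estimate exceeds the smallest one by more than $8\varepsilon_k$.

By property 2, every policy that enters the phase satisfies

$$\sum_x\frac{v_j(x)^2}{\beta_kq(x)+|v_j(x)|}\le\varepsilon_k .\tag{8}$$

Consequently $\xi_j$ has bias at most $\varepsilon_k$, second moment at most $\beta_k\varepsilon_k$, and absolute value at most $\beta_k$. By Bernstein's inequality, with probability at least $1-2e^{-L_k}$ the estimation error is at most

$$\varepsilon_k+\sqrt{2\beta_k\varepsilon_kL_k/n_k}+\frac{4\beta_kL_k}{3n_k}\le4\varepsilon_k .$$

Say that the phase *fails* if this bound is violated for some $j$. The conditional probability of failure is at most $n_k/T$.

If no phase up to and including $k$ fails, a best policy survives, and all survivors have gap at most $16\varepsilon_k\le32\varepsilon_{k+1}$. Initially, (8) gives $\sum_x|v_j(x)|\le\varepsilon_0+\beta_0\le2\varepsilon_0$, so all gaps are at most $4\varepsilon_0$. Thus, absent earlier failures, every policy entering phase $k$ has gap at most $32\varepsilon_k$.

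Such a phase costs at most $32n_k\varepsilon_k$. A first failure in it costs at most $32T\varepsilon_k$ over the remaining rounds. The regret is therefore at most

$$64\sum_kn_k\varepsilon_k=64\kappa_T\sum_k\sqrt{n_kL_k/T}\le64\kappa_T\sum_{i\ge0}2^{-i/2}\sqrt{\log(4N)+i\log2}\le c_0\kappa_T\sqrt{\log N}.\qquad∎$$

## Appendix D: Proofs for Section 4

**Proof of Proposition 3.** Lemma 1 and property 3 give $T\mathcal C>b^2$ for every $0<b<\kappa_T$. So $\kappa_T^2\le T\mathcal C$, and letting $T\to\infty$ gives $\kappa^2\le\mathcal C$.

For the other inequality, choose a mixture $P$ with $\chi^2(\theta_j\|P)\le\kappa^2$ for all $j$. Outcomes with $P(x)=0$ carry no mass under any policy and can be deleted. Fix $\tau$, write $q=q_\tau$, and let $E=\{x:q(x)<P(x)/2\}$. We bound $\sum_x\sum_j\tau_j(\theta_j-q)^2/q$ separately off $E$ and on $E$.

Off $E$, the inner sum is at most $2\sum_j\tau_j(\theta_j-P)^2/P$, because the mean $q$ minimizes the mean square deviation. These outcomes contribute at most $2\kappa^2$.

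On $E$, the inner sum is at most

$$\max_j\theta_j\le P+\Big(\sum_j(\theta_j-P)^2\Big)^{1/2}.$$

By convexity, $P(E)\le4\chi^2(q\|P)\le4\kappa^2$. By Cauchy–Schwarz, $E$ contributes at most

$$P(E)+\sqrt{P(E)}\sqrt{N\kappa^2}\le(4+2\sqrt N)\kappa^2.\qquad∎$$

**Proof of Theorem 2.**

*Step 1: the two complexities.* Given $S$, choose $j_*\in S$ of highest level. For $j\in S$, split the following sum into the outcome $0$, the outcome $j$, and the rest:

$$1+\chi^2(\theta_j\|\theta_{j_*})=\sum_x\frac{\theta_j(x)^2}{\theta_{j_*}(x)}\le2+1+\frac14 .$$

Thus $\kappa\le3/2$. The upper bounds follow from Theorem 1 and $\kappa_T\le\kappa\sqrt T$.

Next take $\tau_j\propto z^{{\rm lev}(j)}$ and let $z\downarrow0$. For $x\in[n]^2$, only the policies on the level of $x$ matter in the limit:

$$\frac{\sum_j\tau_j\theta_j(x)^2}{\sum_j\tau_j\theta_j(x)}\to\frac1{4n^2}\cdot\frac{(n+1)^2+(n-1)}{(n+1)+(n-1)}=\frac{n+3}{8n^2}.$$

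At $x=0$ the limit is $1-\frac1{2n}$. Summing over $x$ and subtracting one gives $\mathcal C\ge\frac{n+3}8-\frac1{2n}\ge\frac n8$.

*Step 2: the environments.* Let $n$ be large. Put $n'=\lfloor n/2\rfloor$ and $m=\lfloor T/n\rfloor\ge n^3$. Split the first $nm$ rounds into epochs of length $m$, labelled $f=n,n-1,\dots,1$ in this order. For $t$ in epoch $f$, set

$$w_t(l)=\frac1{f-l}\qquad\text{if }2\le l\le n'\text{ and }n^{2/3}\le f-l\le n'.$$

Set $w_t(l)=0$ in all other cases, and write $w_t(x)=w_t({\rm lev}(x))$ for $x\in[n]^2$.

Let $\mathcal J$ be the set of policies of levels $2,\dots,n'$, so that $|\mathcal J|\ge n^2/4$. For each $j\in\mathcal J$ we have $\sum_tw_t(j)=m\Lambda$, where

$$\Lambda=\sum_{n^{2/3}\le d\le n'}\frac1d=\frac13\log n-\log2+o(1).$$

Put

$$\epsilon^2=\frac{n^3}{400m},\qquad G=\frac{\epsilon m\Lambda}{4n}=\frac{\Lambda\sqrt{nm}}{80},\qquad u_t(x)=\frac\epsilon8w_t(x)^2,\qquad u_t(0)=0.$$

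The reference environment $P_0$ has $\mu_t=u_t$. For $j\in\mathcal J$, let $t_j$ be the last round with $w_t(j)>0$. The environment $P_j$ has

$$\mu_t=u_t-\epsilon w_t(j)\mathbf 1_{\{j\}}\quad(t\le t_j),\qquad\mu_t=0\quad(t>t_j).$$

These are valid Bernoulli environments, since $\epsilon\le1/20$.

Suppose a learner has regret at most $G/4$ in all of them. It suffices to derive a contradiction, because $G/4\ge c_1\sqrt T\log N$ for a universal $c_1>0$.

*Step 3: regret in $P_j$.* For $t\le t_j$, the bound $\sum_{d'\ge d}d'^{-2}\le d^{-1}+d^{-2}$ gives

$$\langle\theta_j,u_t\rangle\le\frac\epsilon{32n}\big(w_t(j)+2w_t(j)^2\big)\le\frac{\epsilon w_t(j)}{16n}.$$

This also covers the rounds $t\le t_j$ with $w_t(j)=0$, since all lower levels then have weight zero. So policy $j$ pays a total toll of at most $G/4$.

Moreover, $\theta_j(j)-\theta_i(j)\ge\frac1{4n}$ for $i\ne j$. Hence the regret in $P_j$ is at least

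$$G\Big(\frac34-\mathbb E_jO_j\Big),\qquad\text{where }O_j=\frac1{m\Lambda}\sum_tw_t(j)\mathbf 1\{I_t=j\}\in[0,1].\tag{9}$$

*Step 4: the information budget.* For $j\in\mathcal J$ of level $l$, put $V_j=\epsilon^2\sum_tp_t(j)w_t(j)^2$. Then $V_j=Y_l+Z_j$, where

$$Y_l=\frac{\epsilon^2}{4n^2}\sum_t\mathbf 1\{{\rm lev}(I_t)\ge l\}w_t(l)^2,\qquad Z_j=\frac{\epsilon^2}{4n}\sum_t\mathbf 1\{I_t=j\}w_t(l)^2 .$$

Write ${\rm avg}$ for the average over $j\in\mathcal J$. Policies of level one pay no toll, so $\mathbb E_0\sum_t\langle p_t,u_t\rangle\le G/4$. Since $\sum_jV_j=8\epsilon\sum_t\langle p_t,u_t\rangle$, we obtain

$${\rm avg}\,\mathbb E_0Y_{{\rm lev}(j)}\le\frac{8\epsilon G}{n^2}=\frac\Lambda{200}.\tag{10}$$

Only one policy is played in each round, and $w_t\le n^{-2/3}$. Therefore, deterministically,

$${\rm avg}\,Z_j\le n^{-1/3},\qquad{\rm avg}\,O_j\le\frac{4n^{-5/3}}\Lambda\le n^{-1/3}.\tag{11}$$

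*Step 5: change of measure.* Let $\nu=\frac1{36}\log n$. Let $L_j$ be the product of the one-round likelihood ratios of $P_j$ to $P_0$, over those rounds $t\le t_j$ in which the running value of $V_j$, including round $t$, is at most $\nu$. Whether a round is included is known once $I_t$ is chosen.

Under $P_0$, condition on the past and on $I_t$. Each included factor has mean one and second moment at most $\exp(6\epsilon^2p_t(j)w_t(j)^2)$. Hence

$$\mathbb E_0L_j=1,\qquad\mathbb E_0L_j^2\le e^{6\nu}=n^{1/6}.$$

The factor for $j$ differs from one only when $X_t=j$. So, for $i\ne j$, the product of the factors for $i$ and $j$ has conditional mean one, and $\mathbb E_0L_iL_j=1$. It follows that the average $\bar L_l$ of $L_j$ over the $n$ policies of level $l$ satisfies

$$\mathbb E_0|\bar L_l-1|\le n^{-5/12}.\tag{12}$$

The variable $\mathbf 1\{V_j>\nu\}+O_j\mathbf 1\{V_j\le\nu\}$ dominates $O_j$, and it is determined when the product $L_j$ stops. Consequently,

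$$\mathbb E_jO_j\le\mathbb E_0\Big[L_j\big(\mathbf 1\{Y_{{\rm lev}(j)}>\nu/2\}+\mathbf 1\{Z_j>\nu/2\}+O_j\big)\Big].$$

Now average over $j$.

- The first indicator depends only on the level. By (12), (10) and Markov's inequality, its contribution is at most $\Lambda/(100\nu)+n^{-5/12}\le0.12+o(1)$.
- By Cauchy–Schwarz, Markov's inequality and (11), the other two terms contribute at most $n^{1/12}\big((2n^{-1/3}/\nu)^{1/2}+n^{-1/6}\big)=o(1)$.

So for large $n$, some $j$ has $\mathbb E_jO_j<1/2$. By (9), the regret in $P_j$ exceeds $G/4$, a contradiction. ∎

## Appendix E: Proofs for Section 5

**Proof of Corollary 4.** The upper bounds carry over, because a contextual learner may choose a policy before looking at the context.

For the lower bound, let $p_t$ be the conditional law of the context-action pair given the earlier rounds. Take $10\sqrt T\le b<\kappa_T$, and suppose the regret is below $b/96$ in every i.i.d. environment. The derivations of (3)–(5) did not use $p_t\in\Theta$, so they remain valid. In particular ${\rm TV}(P_0,P_-)\le1/4$.

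The function $g_j$ is nonnegative on the graph of $\pi_j$ and nonpositive elsewhere. On that graph, $p_t\le\theta_j$. Hence

$$0\le W:=\sum_t\langle p_t,\max\{g_j,0\}\rangle\le M:=T\langle\theta_j,g_j\rangle .$$

By (4), (5) and Cauchy–Schwarz, $M\ge b-\sqrt T$ and $\mathbb E_0W\le\sqrt{3T}$. Thus $\mathbb E_-W\le\sqrt{3T}+M/4$. The regret against $j$ in $P_-$ is at least

$$\frac{M-\mathbb E_-W}{12}-T\langle\theta_j,u\rangle\ge\frac b{16}-\frac{5\sqrt T}{24}-\frac b{32}\ge\frac b{96},$$

a contradiction. Letting $b\uparrow\kappa_T$ completes the proof. ∎

**Proof of Corollary 5.** Identify the arms with $[n]^2$, in order of level. Strengthen the learner by revealing every arm whose level is at most that of the arm played. Keep all the notation of the proof of Theorem 2, including $p_t=\theta_{I_t}$.

Give the arms independent Bernoulli losses. In $P_0$, arm $i$ has mean $\frac12+\langle\theta_i,u_t\rangle$. In $P_j$, subtract $\epsilon w_t(j)/(4n)$ from the mean of arm $j$ up to round $t_j$, and set all means to $\frac12$ afterwards. Then (9)–(11) hold with the same proofs.

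In Step 5, the one-round $\chi^2$-divergence is at most

$$\frac{6\epsilon^2w_t(j)^2}{16n^2}\mathbf 1\{{\rm lev}(I_t)\ge{\rm lev}(j)\}\le6\epsilon^2p_t(j)w_t(j)^2,$$

so again $\mathbb E_0L_j^2\le n^{1/6}$. The factors for different arms are conditionally independent, so $\mathbb E_0L_iL_j=1$ for $i\ne j$. The rest of Step 5 is unchanged. ∎
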